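\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\rate}[1]{\langle #1\rangle}
\DeclareMathOperator{\eff}{eff}

\title{How Much Throughput Does MaxWeight Lose\\ in a Quantum Switch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxWeight is not throughput optimal in a quantum switch that stores Link-Level Entanglements (LLEs). We ask what fraction of the capacity region it does stabilize. The switch is slotted, with finite memories, independent Bernoulli LLE generation, geometric decoherence and bounded i.i.d.\ request arrivals, and only the supply of LLEs limits its schedules. If requests involve at most two links, the fraction is always at least $1/18$. With three links no positive guarantee exists: on certain switches with $L$ links the fraction is $O(\log L/L)$. Longest-Queue-First, the greedy approximation to MaxWeight, achieves at least $1/14$ on these same switches. It achieves $1/(3k^32^k)$ on every switch whose requests involve at most $k$ links, and no non-idling policy can guarantee more than $16k^{3/2}/2^k$.
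\end{abstract}

\section{Introduction}

Distributed quantum computation, key distribution and sensing all need entangled states shared by distant users. A quantum switch supplies them in two stages. Each link first creates an entangled pair between the switch and one user, called a Link-Level Entanglement (LLE). The switch then measures several LLEs jointly, which entangles the corresponding users. Unused LLEs can wait in memory, but they decohere. A scheduling decision therefore affects which decisions are possible later.

The standard scheduler for a classical switch is MaxWeight \cite{TE}, which stabilizes the whole capacity region without knowing the traffic. When its optimization is too expensive, one uses the greedy approximation Longest-Queue-First (LQF). The cost of this is measured by the \emph{efficiency ratio}, the fraction of the capacity region that remains stable. It is at least $1/2$ in a crossbar \cite{DP}, and it is determined by local pooling in wireless networks \cite{JLS}.

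In a quantum switch, MaxWeight is throughput optimal if LLEs last for one slot \cite{VT}. Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} analyse it with longer lifetimes in the Y and W topologies. For general topologies, Bhambay, Vasantam and Walton \cite{BVW} characterize the capacity region and approach it with a scheduler that solves a Markov decision process on all LLE states. Adapting an example of Bonald and Massouli\'e \cite{BM}, they also show that MaxWeight is not throughput optimal, and they suggest in a closing remark that its loss grows with the network.

Two later works are close to ours. For two-link requests, Srikant \cite{Sri} gives a polynomial-time policy with efficiency ratio at least $\min_{\{u,v\}}(C_u+C_v-1)^+$, where $C_u$ is the probability that link $u$ is nonempty in a reference chain. This is strong when LLEs are plentiful and is zero when they are scarce. Mathieu \cite{Mat} shows that greedy policies are not maximally stable in hypergraph matching without decoherence.

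These results do not say whether the failure of MaxWeight is mild or severe. Our question is: \emph{how much of the capacity region can MaxWeight lose, and is it at least a good choice among policies that do not plan ahead?} It can lose an arbitrarily large part, and it can be worse than its own greedy approximation by an arbitrarily large factor. The cause is the exact optimization. MaxWeight may ignore either of two LLEs when it is alone, and yet spend both as soon as they are present together. A request that needs this pair and one more LLE is then starved by very light traffic.

\subsection{Our contributions}

We use the model of \cite{BVW} with two restrictions: each link generates at most one LLE per slot, and any schedule for which there are enough LLEs is allowed. Efficiency ratios are taken over all bounded i.i.d.\ traffic. Let $k$ be the largest number of links in a request.

\begin{enumerate}
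\item For $k\le2$, MaxWeight has efficiency ratio at least $1/18$. To our knowledge, this is the first guarantee for a polynomial-time scheduler in this model that does not depend on the topology, buffer size, generation rates or decoherence rates.
\item For $k=3$, the ratio of MaxWeight can be $O(\log L/L)$ on $L$ links. One three-link request type and two links with memory suffice. An arbitrarily large loss also occurs with Bernoulli traffic and, separately, with measurements that never fail.
\item LQF, and every other priority policy, has ratio at least $1/(3k^32^k)$. With unit buffers the bound is $1/(2^{k+1}-2)$, which gives $1/14$ on the switches of item~2.
\item The base $2$ is exact. For each $k$ there is a switch on which batch traffic holds every non-idling policy to a ratio of at most $16k^{3/2}/2^k$.
\end{enumerate}

The main step for item~3 is an interference inequality, Proposition~\ref{prop:interference}. It plays the part of the classical fact that a maximal schedule serves either a backlogged queue or one of its neighbours. Several of our tools come from elsewhere. Comparison with independent unmatched queues, and pairwise constraints like those of Lemma~\ref{lem:capacity}, are used in stationary matching \cite{AS,KSSW}. Viewing unexamined resources as a product measure conditioned to avoid certain patterns is familiar from partial rejection sampling \cite{GJL}. Our busy-period argument is in the style of network calculus \cite{CL}.

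\subsection{Organization}

Section~\ref{sec:model} gives the model. Section~\ref{sec:policies} defines the policies and describes the counterexample. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The appendices contain two supporting lemmas and two variants of the counterexample.

\section{System Model and Dynamics}\label{sec:model}

\subsection{Switch Topology}

A switch has a finite set $\cL$ of links and a finite set $\mathcal R$ of request types. An \emph{attempt} of type $r$ consumes one LLE from each link of a nonempty set $\cL_r\subseteq\cL$, and serves one request with probability $\gamma_r\in(0,1]$. The \emph{rank} of the switch is $\max_r|\cL_r|$. In each slot, link $l$ generates an LLE with probability $\mu_l\in(0,1]$. It stores at most $B$ LLEs, and each stored LLE decoheres between consecutive slots with probability $d_l\in(0,1]$.

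The numbers $a_r(t)$ of arriving type-$r$ requests are bounded and i.i.d.\ over slots $t=1,2,\dots$, with mean $\lambda_r$. We call their laws the \emph{traffic}. All these sources of randomness are independent.

\subsection{Quantum Switch Dynamics}

Let $a_l(t)$ indicate generation on link $l$ in slot $t$. Let $\xi_{l,1}(t),\dots,\xi_{l,B}(t)$ be independent survival indicators of mean $1-d_l$, and collect these $B+1$ bits in $\omega_l(t)$. For $1\le b\le B$ put
\[
F^b(z,\omega_l(t))=\min\Big\{b,\ a_l(t)+\sum_{i\le z}\xi_{l,i}(t)\Big\}.
\]
This is increasing in $b$, $z$ and $\omega_l(t)$. (Monotonicity is always meant in the weak sense.) The numbers of LLEs before and after scheduling in slot $t$ are
\[
Y_l(t)=F^B(Z_l(t-1),\omega_l(t)),\qquad Z_l(t)=Y_l(t)-\sigma_l(t),\qquad \sigma_l(t)=\sum_{r:\,l\in\cL_r}n_r(t),
\]
where $n_r(t)$ is the number of type-$r$ attempts. Link $l$ is \emph{available} if $Y_l(t)\ge1$. A schedule is feasible if $\bm\sigma(t)\le\bm Y(t)$ and $\bm n(t)\le\bm Q(t)$, where the request queues satisfy
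\[
Q_r(t+1)=Q_r(t)-\hat n_r(t)+a_r(t),\qquad \hat n_r(t)\sim\mathrm{Binomial}(n_r(t),\gamma_r).
\]

\subsection{Free Links}

The \emph{free link} $Y_l^\circ(t)=F^B(Y_l^\circ(t-1),\omega_l(t))$ has the same randomness as link $l$ but is never used. We start it at or above the real link, so that $Y_l(t)\le Y_l^\circ(t)$. Put $I_l(t)=\ind{Y^\circ_l(t)\ge1}$, and let $\theta_l\ge\mu_l$ be its stationary mean.

We also need free links with a buffer $b\le B$. Let $P_l$ be the transition kernel on $\{0,\dots,b\}$ defined by $F^b$. With probability $d_l^b$ a step forgets the current state, so the chain converges geometrically to a stationary law $\pi_l$. Let $\theta_l^b=\pi_l(z\ge1)$, and define
\[
\psi_{l,j}(z)=\frac{P_l^j(z,\{1,\dots,b\})}{\theta_l^b},\qquad h_l(z)=\sum_{j\ge0}\big(\psi_{l,j}(z)-1\big).
\]
Each $\psi_{l,j}$ is increasing, is at most $1/\theta_l^b$, and has mean one under $\pi_l$. Also $P_lh_l-h_l=1-\psi_{l,0}$. The next lemma is proved in Appendix~\ref{app:lemmas}.

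\begin{lem}\label{lem:link}
\textup{(a)} $0\le h_l(z)-h_l(z-1)\le1/\mu_l$ for $1\le z\le b$. \quad \textup{(b)} $\theta_l\le(1+1/b)\,\theta_l^b$.
\end{lem}

\section{Myopic Scheduling Schemes}\label{sec:policies}

\subsection{Scheduling Policies}

A policy chooses a feasible schedule, possibly at random, from $(\bm Q(t),\bm Y(t))$. It is \emph{non-idling} if $n_r(t)<Q_r(t)$ implies that $Z_l(t)=0$ for some $l\in\cL_r$.

\begin{defn}
\emph{MaxWeight} chooses a feasible schedule that maximizes $\sum_rQ_r(t)n_r$, with any rule for ties. A \emph{priority policy} lists the types in an order that depends only on $\bm Q(t)$. It gives each type in turn as many attempts as its queue and the remaining LLEs allow. \emph{LQF} is the priority policy that lists longer queues first.
\end{defn}

All of these policies are non-idling, and none uses any parameter of the links or of the traffic.

\subsection{Capacity Region and Efficiency Ratio}

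A policy is \emph{stable} if the Markov chain $(\bm Q(t),\bm Z(t-1))$ is positive recurrent, in the sense that some finite set of states has finite mean return time from every state. Stability implies $\E Q_r(t)/t\to0$.

As in \cite{BVW}, an \emph{agnostic} policy chooses a random schedule from $\bm Y(t)$ alone, as if all queues were infinite. Let $\cX$ be the set of stationary attempt rates $x=(x_r)$ of agnostic policies, and let
\[
\mathcal C^\circ=\{\bm\lambda\ge0:\ \text{for some }x\in\cX,\ \lambda_r<\gamma_rx_r\text{ for all }r\}.
\]
By \cite[Theorem~1]{BVW}, the set of stabilizable arrival rates lies between $\mathcal C^\circ$ and its closure. All LLEs can decohere in one step, so the controlled LLE process is unichain. Hence $\cX$ is a linear image of the polytope of stationary state--action frequencies \cite[Chapter~8]{Put}, and it is convex.

\begin{defn}
The \emph{efficiency ratio} $\eff$ of a policy on a switch is the supremum of the $\alpha\in[0,1]$ such that the policy is stable for all traffic with $\bm\lambda\in\alpha\,\mathcal C^\circ$.
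\end{defn}

We use the following outer bound on $\cX$, proved in Appendix~\ref{app:lemmas}. For nonempty $A\subseteq\cL$, put
\[
\nu_A=\sum_{l\in A}\mu_l\prod_{l'\in A\setminus\{l\}}\theta_{l'} .
\]

\begin{lem}\label{lem:capacity}
Under any policy, the number of attempts in slots $s,\dots,t$ by types with $\cL_r\supseteq A$ is at most
$B+\sum_{j=s}^t\sum_{l\in A}a_l(j)\prod_{l'\in A\setminus\{l\}}I_{l'}(j)$.
Hence $\sum_{r:\,\cL_r\supseteq A}x_r\le\nu_A$ for all $x\in\cX$.
\end{lem}

\subsection{A Counterexample: The Trap Switch}\label{sec:trap}

The \emph{trap switch} has $B=1$, three central links $u,v,w$, and $m$ gadgets. Links $u$ and $v$ generate rarely and have long memories. Link $w$ generates rarely and has $d_w=1$. A type $g$ uses $\{u,v,w\}$. Gadget $i$ has two links $u_i,v_i$, whose generation and decoherence probabilities equal one, and three types arranged in a path:
\[
u\ \overset{e_i}{\text{------}}\ u_i\ \overset{c_i}{\text{------}}\ v_i\ \overset{f_i}{\text{------}}\ v .
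\]
We call $c_i$ the \emph{blocker}.

Informally, the trap works as follows. Suppose that the blocker has a queue of length $q$ which drains slowly. When $u$ is available and $v$ is not, MaxWeight prefers $c_i$ to $e_i$ until the queue of $e_i$ has also reached $q$. The same holds for $f_i$. When $u$ and $v$ are both available, the pair $e_i,f_i$ then has weight about $2q$ and displaces $c_i$. So $u$ and $v$ are never left together to wait for $w$. A lightly loaded gadget is seldom in this state, but one gadget is enough and there are many.

A priority policy decides on $e_i$ and $f_i$ one after the other. Of a link that it leaves unused, it can learn only that some set containing that link was incomplete. Section~\ref{sec:priority} shows that such information cannot be used to target rare coincidences.

\section{Main Results}\label{sec:results}

All the results concern the model of Section~\ref{sec:model}.

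\subsection{MaxWeight}

\begin{thm}\label{thm:two}
On every switch of rank at most two, MaxWeight and LQF have $\eff\ge1/18$.
\end{thm}

\begin{thm}\label{thm:three}
The following hold for every rule for breaking ties.
\begin{enumerate}
\item[\textup{(i)}] For every $m\ge1$ there is a switch of rank three, with $B=1$ and $2m+3$ links, on which MaxWeight has $\eff\le12\ln(4m)/m$.
\item[\textup{(ii)}] For every $\alpha>0$ there is a switch of rank three with $B=1$, and Bernoulli traffic with $\bm\lambda\in\alpha\,\mathcal C^\circ$, for which MaxWeight is unstable.
\item[\textup{(iii)}] For every $\alpha>0$ there is a switch of rank three, with $B=1$ and all $\gamma_r=1$, on which MaxWeight has $\eff\le\alpha$.
\end{enumerate}
\end{thm}

Parts (i) and (iii) use batch arrivals, and in (iii) several types share a pair of links.

\subsection{Priority Policies}

\begin{thm}\label{thm:priority}
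On every switch of rank at most $k$, every priority policy has $\eff\ge1/(3k^32^k)$. If $B=1$, then $\eff\ge1/(2^{k+1}-2)$.
\end{thm}

In particular, LQF has $\eff\ge1/14$ on all the switches of Theorem~\ref{thm:three}.

\subsection{Non-Idling Policies}

\begin{thm}\label{thm:nonidling}
For every $k$ there is a switch of rank $k$, with $B=1$, on which every non-idling policy has $\eff\le16k^{3/2}/2^k$.
\end{thm}

So the best guarantee that a non-idling policy can offer at rank $k$ is $2^{-k+O(\log k)}$, and LQF attains it.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Fluid Limits}\label{sec:fluid}

Take initial states with $\|\bm Q(1)\|_1=\Gamma\to\infty$, and finitely many bounded per-slot quantities $\phi(t)$. Since increments are bounded, the processes $\bm Q(1+\lfloor\Gamma t\rfloor)/\Gamma$ and $\Gamma^{-1}\sum_{s\le\Gamma t}\phi(s)$ are jointly tight and their limits are Lipschitz. We write $\bar{\bm Q}$ for a limit of the first, and $\rate\phi$ for the almost-everywhere derivative of the corresponding limit of the second. Shifting $\phi$ by one slot does not change $\rate\phi$. We use three standard facts.

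\begin{enumerate}
\item[(F1)] If $\Phi$ is bounded and $\Phi(t)+\sum_{s\le t}\phi(s)$ is a submartingale for some filtration, then $\rate\phi\ge0$. This follows from the Doob decomposition and Azuma's inequality. In particular, $\bar Q_r'=\lambda_r-\gamma_r\rate{n_r}$.
\item[(F2)] If $\phi(t)$ is a function of $(a_l(t),Y_l^\circ(t))_{l\in\cL}$, then $\rate\phi$ is its stationary mean.
\item[(F3)] If there is a constant $T$ such that every limit has $\bar{\bm Q}(T)=0$ almost surely, then the policy is stable. Bounded increments give convergence in mean, and the multiplicative Foster criterion applies \cite{Dai,Bra}.
\end{enumerate}

\subsection{Rank Two: Proof of Theorem~\ref{thm:two}}

Let $\alpha<1/18$, and let $x\in\cX$ satisfy $\lambda_r/\gamma_r<\alpha x_r$ for all $r$. We show that the total work $\sum_r\bar Q_r/\gamma_r$ drains.

\subsubsection{Availability}
Take $b=B$. By Lemma~\ref{lem:link}(a), the mean of $h_l(Y_l(t+1))$ given the first $t$ slots is
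\[
h_l(Z_l(t))+1-\frac{\ind{Z_l(t)\ge1}}{\theta_l}\ \ge\ h_l(Y_l(t))-\frac{\sigma_l(t)}{\mu_l}+1-\frac{\ind{Y_l(t)\ge1}}{\theta_l}.
\]
For $u\ne v$, the bit $a_u(t)$ is independent of $Y_v(t)$ and the past. So (F1) gives
\begin{equation}\label{eq:avail}
\rate{a_u\ind{Y_v\ge1}}=\mu_u\rate{\ind{Y_v\ge1}}\ \ge\ \mu_u\theta_v\big(1-\rate{\sigma_v}/\mu_v\big).
\end{equation}

\subsubsection{A covering property}
Fix a regular fluid time at which $\cH=\{r:\bar Q_r>0\}$ is nonempty. Put $n_\cH=\sum_{r\in\cH}n_r$ and $x_\cH=\sum_{r\in\cH}x_r$. Let $\sigma_l^\cH$ be the consumption of link $l$ by types in $\cH$, and let $\chi_l=\ind{\sigma_l^\cH\ge1}$. For $r\notin\cH$ we have $\bar Q_r'=0$, so $\rate{n_r}\le\alpha x_r$. Lemma~\ref{lem:capacity} with $A=\{v\}$ then gives
\begin{equation}\label{eq:light}
\rate{\sigma_v}\le\rate{\sigma_v^\cH}+\alpha\mu_v .
\end{equation}
Near this time and for large $\Gamma$, every queue in $\cH$ is more than $B|\cL|$ times as long as every other queue. It follows that \emph{if $r\in\cH$ and all links of $\cL_r$ are available, then $\chi_l=1$ for some $l\in\cL_r$.} Otherwise MaxWeight would gain by replacing all attempts outside $\cH$ with one attempt of $r$. Under LQF the property holds because $\cH$ is listed first.

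\subsubsection{The drift}
For a set $A$ of one or two links, let $x_A=\sum_{r\in\cH:\,\cL_r=A}x_r$ and $\beta_A=x_A/\nu_A$. Lemma~\ref{lem:capacity} gives $\beta_A\le1$ and $\sum_{A\ni u}x_A\le\mu_u$. In each slot define
\[
y_{\{u\}}=\beta_{\{u\}}a_u,\qquad y_{\{u,v\}}=\beta_{\{u,v\}}\big(a_u\ind{Y_v\ge1}+a_v\ind{Y_u\ge1}\big).
\]
Define $y_A^\circ\ge y_A$ in the same way from the free links, and put $\ell_u=\sum_{A\ni u}y_A^\circ$. The covering property and the inequality $\ell\le3+\ell^2/12$ give
\begin{equation}\label{eq:cover}
\sum_Ay_A\le\sum_u\chi_u\ell_u\le6n_\cH+\frac1{12}\sum_u\ell_u^2 .
\end{equation}

In stationarity $\E y_A^\circ=x_A$, and always $y_A^\circ\le2$. Given $(a_u,I_u)$, the terms of $\ell_u$ are independent. The term $y_A^\circ$ has conditional mean at most $x_A/\mu_u$, because $\theta_v+\mu_v\le\nu_{\{u,v\}}/\mu_u$. So $\E[\ell_u\mid a_u,I_u]\le1$, and
\[
\E\ell_u^2\le\sum_{A\ni u}\E(y_A^\circ)^2+\E\big(\E[\ell_u\mid a_u,I_u]\big)^2\le3\sum_{A\ni u}x_A .
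\]
By (F2), the right side of \eqref{eq:cover} has rate at most $6\rate{n_\cH}+x_\cH/2$.

For the left side we use \eqref{eq:avail}, \eqref{eq:light} and $\sum_{u\ne v}\beta_{\{u,v\}}\mu_u\theta_v\le\mu_v$. Its rate is at least
\[
(1-\alpha)x_\cH-\sum_v\rate{\sigma_v^\cH}\ \ge\ (1-\alpha)x_\cH-2\rate{n_\cH}.
\]
Hence $\rate{n_\cH}\ge(1-2\alpha)x_\cH/16$, and
\[
\frac{d}{dt}\sum_r\frac{\bar Q_r}{\gamma_r}\le\alpha x_\cH-\rate{n_\cH}\le-\frac{1-18\alpha}{16}\min_rx_r<0 .
\]
The theorem follows from (F3). \hfill$\blacksquare$

\begin{rem}
The model of \cite{Sri} allows each link only one attempt per slot. Lemma~\ref{lem:capacity} and the covering property hold under this constraint too. So the bound $1/18$ also holds there, for bounded arrivals.
\end{rem}

\subsection{Rank Three: Proof of Theorem~\ref{thm:three}}

We prove part (i) here, and parts (ii) and (iii) in Appendix~\ref{app:variants}. In all the counterexamples the switch starts empty. The free links and the arrival sequences are taken stationary and indexed by $\mathbb Z$.

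\subsubsection{A starvation criterion}\label{sec:core}
The counterexamples share a common core. Let $B=1$, $k\ge3$, $\epsilon,\theta\in(0,1)$ and $\delta=\epsilon/(8(k-1))$. Take a set $U$ of $k-1$ links with
\[
\mu_l=\mu:=\delta\theta,\qquad d_l=(\delta-\mu)/(1-\mu).
\]
Each of the corresponding free links keeps its state with probability $1-\delta$, and is otherwise redrawn as a Bernoulli$(\theta)$ variable. Thus $\theta_l=\theta$. Add a link $w$ with $\mu_w=\eta$ and $d_w=1$, and a type $g$ on $U\cup\{w\}$ with $\gamma_g=1$.

Consider the agnostic policy that attempts $g$ whenever it can, and nothing else. The stationary probability that all of $U$ is available is continuous in $\eta$, and it equals $\theta^{k-1}$ at $\eta=0$. We fix $\eta>0$ so small that this policy has rate $x_g\ge\eta\theta^{k-1}/2$. Type $g$ receives Bernoulli arrivals of rate $\lambda_g=\epsilon\eta\theta^{k-1}/2$.

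Let $J(t)=\prod_{l\in U}I_l(t)$, and let $\Prob_t^*$ denote probability conditional on $J(t+1)=1$.

\begin{lem}\label{lem:starve}
In a switch containing this core, suppose that $\Prob_t^*(Z_l(t)=1\text{ for all }l\in U)\le\epsilon/4$ for all large $t$. Then the policy is unstable.
\end{lem}

\begin{proof}
An attempt of $g$ in slot $t+1$ needs $a_w(t+1)=1$ and, independently, all of $U$ available. The latter implies $J(t+1)=1$. It also implies that either all of $U$ was left over from slot $t$, or some link of $U$ generates in slot $t+1$. So the attempt has probability at most
\[
\eta\big(\tfrac\epsilon4\theta^{k-1}+(k-1)\mu\theta^{k-2}\big)=\tfrac38\epsilon\eta\theta^{k-1}=\tfrac34\lambda_g ,
\]
and $\E Q_g(t)$ grows linearly.
\end{proof}

\subsubsection{The gadgets}\label{sec:gadgets}
Take the core with $k=3$ and $U=\{u,v\}$, and attach the $m$ gadgets of Section~\ref{sec:trap}. Types $e_i$ and $f_i$ have success probability one and Bernoulli arrivals of rate $\epsilon\mu/m$. For later use we allow several blockers on $\{u_i,v_i\}$, and let $C_i(t)$ be the length of their longest queue. Gadget $i$ is \emph{armed} in slot $t$ if $Q_{e_i}(t)+Q_{f_i}(t)>C_i(t)$.

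For a sequence $\phi$, put
\[
\Lambda_t(\phi)=\sup_{s\le t}\sum_{j=s}^{t-1}\phi(j)\ \ge0 .
\]
This is subadditive in $\phi$. If $\phi$ is stationary and ergodic with negative mean, then $\Lambda_t(\phi)$ is finite and its law does not depend on $t$. If $\phi\ge0$ is stationary and $z>0$, the maximal ergodic inequality states that
\begin{equation}\label{eq:maximal}
\Prob(\Lambda_t(\phi-z)>0)\le\E\phi(0)/z .
\end{equation}

\begin{lem}\label{lem:armed}
Under MaxWeight:
\begin{enumerate}
\item[\textup{(a)}] if some gadget is armed in slot $t$, then $Z_u(t)Z_v(t)=0$;
\item[\textup{(b)}] every blocker $c$ of gadget $i$ satisfies $Q_c(t)-Q_{e_i}(t)\le1+\Lambda_t(J+a_c-a_{e_i})$, and likewise for $f_i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $u$ and $v$ are both left over. In an armed gadget $i$, cancel the blocker attempt if there is one, and attempt those of $e_i,f_i$ that have nonempty queues. This is feasible and strictly increases the weight, a contradiction.

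(b) Let $D=Q_c-Q_{e_i}$. Suppose that $e_i$ is attempted in a slot with $J(t)=0$. Then $v$ is unavailable, so $v_i$ is unused. The attempt could have been given to $c$, and so $D(t)\le0$. In every slot, therefore,
\[
D(t+1)\le\max\{D(t),1\}+J(t)+a_c(t)-a_{e_i}(t).
\]
Iterating this Lindley inequality from $D(1)=0$ proves the claim.
\end{proof}

By Lemmas~\ref{lem:starve} and~\ref{lem:armed}(a), MaxWeight is unstable if
\begin{equation}\label{eq:goal}
\Prob_t^*(\text{no gadget is armed in slot }t)\le\epsilon/4\quad\text{for all large }t .
\end{equation}

\subsubsection{Choice of parameters}
Let $\epsilon=4\ln(4m)/m$. We may assume that $3\epsilon<1$. Put $\theta=\epsilon\delta/(4m)$, so that $e_i$ and $f_i$ have arrival rate $4\theta^2$. Each gadget has one blocker $c_i$, with success probability $\gamma$, where $1/\gamma$ is an integer and $\gamma\le\theta^2/(8m)$. In each slot the blocker receives a batch of $M$ requests with probability $\epsilon\gamma/M$. Here $M$ is a large multiple of $4$, chosen last.

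Consider three agnostic policies. The first attempts only $g$. The second attempts every blocker in every slot. The third spends each LLE of $u$ at once on a uniformly chosen $e_i$, and each LLE of $v$ on a uniformly chosen $f_i$. The average $x\in\cX$ of their rates satisfies $\lambda_r\le3\epsilon\gamma_rx_r$ for all $r$. So $\bm\lambda\in\alpha\,\mathcal C^\circ$ for every $\alpha>3\epsilon$, and it remains to check \eqref{eq:goal}.

Let $H=M/(4\gamma)$ and $t>H$. The probability that no blocker receives a batch in slots $t-H,\dots,t-1$ is at most $\exp(-\epsilon m/4)\le\epsilon/16$. By \eqref{eq:maximal}, the probability that $\Lambda_t(a_{c_i}-2\theta^2)>0$ for some $i$ is at most $m\epsilon\gamma/(2\theta^2)\le\epsilon/16$. These two events are independent of $J$, so the same bounds hold under $\Prob_t^*$.

Realize the measurement outcomes of each blocker by one coin of bias $\gamma$ per slot. As $M\to\infty$, the following hold for all $i$ with probability tending to one, uniformly in $t$:
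\begin{itemize}
\item at most $M/2$ coins of $c_i$ succeed in slots $t-H,\dots,t-1$;
\item $\Lambda_t(J+2\theta^2-a_{e_i})$ and $\Lambda_t(J+2\theta^2-a_{f_i})$ are less than $M/4-1$.
\end{itemize}
The second holds because these sequences have mean $-\theta^2$ and do not depend on $M$. The event $J(t+1)=1$ has the fixed probability $\theta^2$, so the convergence also holds under $\Prob_t^*$.

Hence, outside an event of $\Prob_t^*$-probability $\epsilon/8+o(1)$, some gadget has $Q_{c_i}(t)\ge M/2$, and by Lemma~\ref{lem:armed}(b) both $Q_{e_i}(t)$ and $Q_{f_i}(t)$ exceed $Q_{c_i}(t)-M/4$. This gadget is armed. So \eqref{eq:goal} holds for large $M$, and $\eff\le3\epsilon$. \hfill$\blacksquare$

\begin{rem}
Using the weights $\gamma_rQ_r$ does not help. The same proof gives (i) for that version of MaxWeight, with $\gamma Q_{c_i}$ in place of $Q_{c_i}$ and $\gamma M/4$ in place of $M/4$.
\end{rem}

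\subsection{Priority Policies: Proof of Theorem~\ref{thm:priority}}\label{sec:priority}

Throughout this section $b=\min\{B,k\}$. For a set $S$ of links define
\[
h_S(z)=\sum_{j\ge0}\Big(\prod_{l\in S}\psi_{l,j}(z_l)-1\Big),\qquad G_S=h_S(b,\dots,b)-h_S(0,\dots,0),
\]
so that $G_\emptyset=0$. The function $h_S$ is increasing. With $P_S=\bigotimes_{l\in S}P_l$, it satisfies
\begin{equation}\label{eq:poisson}
P_Sh_S(z)-h_S(z)=1-\prod_{l\in S}\frac{\ind{z_l\ge1}}{\theta_l^b}.
\end{equation}
Thus $h_{\cL_r}$ gains one unit per slot, on average, while type $r$ lacks an LLE. We show that an attempt which meets $\cL_r$ in $S$ costs at most $G_S$ on average. We then bound the total cost of the traffic and deduce stability.

\subsubsection{What a priority policy learns}
Divide slot $t$ into steps $(t,1),\dots,(t,|\mathcal R|)$, one for each type in the list. Realize the measurement outcomes by independent coins indexed by type, slot and attempt number. Let $\cO_{t,i}$ be the $\sigma$-field generated by the initial state, all request arrivals, all measurement coins, and the numbers of attempts made at the steps up to $(t,i)$. Put $\cO_t=\cO_{t,|\mathcal R|}$. These $\sigma$-fields do not record the LLE state, but $\cO_t$ determines $\bm Q(t+1)$ and the list for slot $t+1$.

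Define a \emph{shadow} $W_l$ of each link. It starts at $0$. At the start of slot $t$ it is updated to $F^b(W_l,\omega_l(t))$, and it is reset to $0$ at every step that uses link $l$. By monotonicity, it never exceeds the real number of LLEs. Write $\bm W(t,i)$ for its value after step $(t,i)$, write $\bm W(t,0)$ for its value before the first step, and put $\bm W(t)=\bm W(t,|\mathcal R|)$.

\begin{lem}\label{lem:harris}
Let $\pi=\bigotimes_l\pi_l$. Under a priority policy, every increasing function $\varphi$ satisfies
\[
\E[\varphi(\bm W(t,i))\mid\cO_{t,i}]\le\pi(\varphi)\qquad\text{at every step }(t,i).
\]
\end{lem}

\begin{proof}
Fix the initial state, the request arrivals and the coins, all of which are independent of $\omega$. Fix also a possible history of attempt numbers up to $(t,i)$. This determines the queues and lists so far. For each $\omega$, compute the LLE counts that result if these attempts are imposed. The policy produces this history if and only if
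\begin{enumerate}
\item[(A)] every imposed attempt finds the LLEs it needs, and
\item[(B)] after every step at which a type $r$ has $n_r<Q_r$, some link of $\cL_r$ is empty.
\end{enumerate}
Let $s_l$ be the last slot in which the history uses link $l$, with $s_l=0$ if there is none. Condition also on $\omega_l(s)$ for all $l$ and all $s\le s_l$. These bits determine whether (A) holds. The remaining bits are independent. The counts are increasing in them, so (B) is a decreasing event.

The shadow $W_l(t,i)$ is the chain $P_l$ started from $0$ and driven by $\omega_l(s_l+1),\dots,\omega_l(t)$. So $\varphi(\bm W(t,i))$ is increasing in the remaining bits. Harris's inequality \cite{Har} states that, under a product measure, conditioning on a decreasing event cannot raise the mean of an increasing function. We may therefore drop the conditioning on (B). The shadows are then independent chains started from $0$, and by monotonicity they are stochastically below $\pi$.
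\end{proof}

\subsubsection{The interference inequality}

\begin{prop}\label{prop:interference}
In every fluid limit of a priority policy, at almost every time with $\bar Q_r>0$,
\[
\sum_{r'}G_{\cL_r\cap\cL_{r'}}\rate{n_{r'}}\ge1 .
\]
\end{prop}

\begin{proof}
Write $K=\cL_r$ and $\Phi(t)=\E[h_K(\bm W(t))\mid\cO_t]$. Consider the product in \eqref{eq:poisson} with $S=K$ and $z=\bm W(t)$. It vanishes on the $\cO_t$-measurable event $n_r(t)<Q_r(t)$. By Lemma~\ref{lem:harris}, its conditional mean is always at most one. Since $\omega(t+1)$ is independent of $\cO_t$ and $\bm W(t)$,
\begin{equation}\label{eq:gain}
\E[h_K(\bm W(t+1,0))\mid\cO_t]\ge\Phi(t)+\ind{n_r(t)<Q_r(t)} .
\end{equation}

Suppose that step $(t+1,i)$ belongs to type $r'$, and let $S=K\cap\cL_{r'}$. This step lowers $h_K(\bm W)$ by at most
\[
\ind{n_{r'}(t+1)\ge1}\sum_{j\ge0}\Big(\prod_{l\in S}\psi_{l,j}(b)-\prod_{l\in S}\psi_{l,j}(0)\Big)\prod_{l\in K\setminus S}\psi_{l,j}(W_l(t+1,i)).
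\]
The last product is increasing and has mean one under $\pi$. By Lemma~\ref{lem:harris}, the mean decrease given $\cO_{t+1,i}$ is therefore at most $G_S\,n_{r'}(t+1)$. Summing over the steps and using \eqref{eq:gain}, we obtain
\[
\E\Big[\Phi(t+1)+\sum_{r'}G_{K\cap\cL_{r'}}n_{r'}(t+1)\ \Big|\ \cO_t\Big]\ge\Phi(t)+\ind{n_r(t)<Q_r(t)} .
\]
The indicator equals one whenever $Q_r(t)>B$. Now apply (F1) with the filtration $(\cO_t)$.
\end{proof}

MaxWeight violates this accounting because it decides on $e_i$ and $f_i$ jointly. In the trap switch that decision can cost $G_{\{u,v\}}$, which has order $1/(\delta\theta^2)$, whereas $G_{\{u\}}+G_{\{v\}}=2/(\delta\theta)$.

\subsubsection{The load}

\begin{lem}\label{lem:load}
Let $x\in\cX$ and $|K|\le k$. Then $\sum_{r}G_{K\cap\cL_r}x_r\le\frac32k^32^k$. If $B=1$, the sum is at most $2^k-1$.
\end{lem}

\begin{proof}
For nonempty $S\subseteq K$, put $x(S)=\sum_{r:\,\cL_r\supseteq S}x_r$. It suffices to bound $\sum_SG_Sx(S)$.

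Let $B=1$, and follow $h_S$ along the real LLE process of the agnostic policy with rates $x$. By \eqref{eq:poisson}, generation and decoherence raise its mean by at most one per slot. No attempt raises it, and an attempt that uses all of $S$ lowers it by exactly $G_S$. So $G_Sx(S)\le1$, which proves the second claim.

For general $B$, number the links of $S$ as $1,\dots,|S|$ so that $\mu_i/\theta_i$ is increasing. Lemma~\ref{lem:capacity} with $A=\{1,\dots,i\}$ gives
\[
x(S)\le\nu_{\{1,\dots,i\}}\le i\mu_i\prod_{l<i}\theta_l .
\]
Telescope the difference of products in $G_S$, using $\psi_{l,j}(b)\le1/\theta_l^b$ for $l<i$ and $\psi_{l,j}(0)\le1$ for $l>i$. With Lemma~\ref{lem:link}, this gives
\[
G_S\le\sum_{i=1}^{|S|}\frac{h_i(b)-h_i(0)}{\prod_{l<i}\theta_l^b}\le\sum_{i=1}^{|S|}\frac{3k}{\mu_i\prod_{l<i}\theta_l}.
\]
Here we used that either $b=B$ and $\theta_l^b=\theta_l$, or $b=k$ and $(1+1/k)^k<3$. Hence $G_Sx(S)\le3k|S|(|S|+1)/2$. The sum over $S\subseteq K$ is at most $3k\cdot2^kk(k+3)/8\le\frac32k^32^k$.
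\end{proof}

\subsubsection{Fluid stability}
Let $\alpha$ be smaller than the bound claimed in Theorem~\ref{thm:priority}, and let $\lambda_r/\gamma_r<\alpha x_r$ with $x\in\cX$. By Lemma~\ref{lem:load},
\[
\rho:=\alpha\max_r\sum_{r'}G_{\cL_r\cap\cL_{r'}}x_{r'}<\tfrac12,\qquad\text{so}\qquad\beta:=\frac{\rho}{1-\rho}<1 .
\]
Put $V_r=\bar Q_r/(\alpha\gamma_rx_r)$ and $V=\max_rV_r$. The fluid equation gives $V_r'\le1$ and $\int_s^t\rate{n_{r}}\le\alpha x_{r}(V(s)+t-s)$ for every $r$. If some $\bar Q_r$ is positive on $(s,t)$, then Proposition~\ref{prop:interference} gives $t-s\le\rho(V(s)+t-s)$, that is,
\begin{equation}\label{eq:busy}
t-s\le\beta V(s).
\end{equation}

Suppose that $V_r(t)>0$. If $V_r$ has no zero in $[0,t]$, then $t\le\beta V(0)$ and so $V_r(t)\le2V(0)$. Otherwise it has a last zero $s$, and $V_r(t)\le t-s\le\beta V(s)$. Taking maxima over a bounded interval shows that $V\le v_0:=2V(0)$ at all times.

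Now suppose that $V\le\beta^jv_0$ on $[t_j,\infty)$, and let $t>t_{j+1}:=t_j+\beta^{j+1}v_0$. By \eqref{eq:busy}, every queue has a zero in $[t_j,t]$, and hence $V(t)\le\beta^{j+1}v_0$. By induction from $t_0=0$, the function $V$ vanishes from time $v_0\beta/(1-\beta)$ onwards. Since $V(0)\le1/\min_r(\alpha\gamma_rx_r)$, (F3) completes the proof. \hfill$\blacksquare$

\subsection{Non-Idling Policies: Proof of Theorem~\ref{thm:nonidling}}

The bound exceeds one for $k\le8$, so let $k\ge9$. Put $j=\lceil(k-1)/2\rceil$, $N=\binom{k-1}{j}$ and $\epsilon=4\ln N/N$. Since $2^{k-1}/\sqrt{2k}\le N\le2^k$, we have $2\epsilon\le16k^{3/2}/2^k<1$. Take the core of Section~\ref{sec:core}. For each $j$-element set $S\subseteq U$, add a type on $S$ with success probability one. All these sets have $\nu_S=\nu:=j\mu\theta^{j-1}$.

\subsubsection{The new types can be served together}
Consider the agnostic policy that attempts $S$ when the set of available links of $U$ is exactly $S$. Fix $S$, a link $l\in S$ and an integer $H$. Suppose that:
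\begin{itemize}
\item $a_l(t)=1$, and the free link $l$ is empty in slots $t-H,\dots,t-1$;
\item the free links of $U\setminus S$ are empty in slots $t-H,\dots,t$;
\item each $l'\in S\setminus\{l\}$ has $a_{l'}(t)=0$, and would be available in slot $t$ if it were emptied just before slot $t-H$ and then left unused.
\end{itemize}
Fewer than $j$ links of $U$ are available in slots $t-H,\dots,t-1$, so no attempt is made there. Hence $S$ is attempted in slot $t$. These events are disjoint for different $l$. For $(H+1)\theta<1$, the rate of $S$ is therefore at least
\[
\nu\,\big(1-\delta-(1-\delta)^H\big)^{j-1}\big(1-(H+1)\theta\big)^k .
\]
Since $j\delta\le1/8$, we can choose $H$ large and then $\theta$ small so that this is at least $\nu/2$.

Give each $S$ a batch of $M$ requests with probability $\epsilon\nu/(2M)$ per slot. Averaging the policy above with the one that attempts only $g$ shows that $\bm\lambda\in\alpha\,\mathcal C^\circ$ for every $\alpha>2\epsilon$.

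\subsubsection{Instability}
Let $H'=\lceil M/(2\nu)\rceil$ and $t>H'$. The event that no $S$ receives a batch in slots $t-H',\dots,t-1$ is independent of $J$. Its probability is at most $\exp(-\epsilon N/4)=1/N<\epsilon/4$. By Lemma~\ref{lem:capacity} and the ergodic theorem, each $S$ is attempted fewer than $M$ times in slots $t-H',\dots,t$, with probability tending to one as $M\to\infty$. This convergence is uniform in $t$ and in the policy.

Outside these two exceptional events, some $S$ has $n_S(t)<Q_S(t)$. A non-idling policy then leaves a link of $S$ empty. For large $M$ the exceptional events have total $\Prob_t^*$-probability at most $\epsilon/4$, so Lemma~\ref{lem:starve} shows that the policy is unstable. Hence $\eff\le2\epsilon$. \hfill$\blacksquare$

\section{Conclusion}

In the slotted switch studied here, MaxWeight loses throughput for two different reasons. The first is that it never holds LLEs back. All non-idling policies share this loss, and it can be kept to a factor of $2^{k+O(\log k)}$ whatever the size of the switch. The second is that it optimizes several attempts of one slot jointly. From rank three onwards this loss is unbounded, and it is removed by deciding the attempts one at a time.

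We have not determined the best constant at rank two, the polynomial factor between Theorems~\ref{thm:priority} and~\ref{thm:nonidling}, or whether $\log L/L$ is the worst order for MaxWeight at rank three. Our guarantees do not cover links that generate several LLEs per slot.

\appendix

\section{Proofs of Lemmas~\ref{lem:link} and~\ref{lem:capacity}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
We drop the index $l$ and put $q=1-d$.

(a) If $\varphi$ is increasing and concave, so is $\tilde\varphi(y)=\E\varphi(\min\{b,y+a\})$. Moreover,
\[
P\varphi(z+1)-P\varphi(z)=q\,\E[\tilde\varphi(X+1)-\tilde\varphi(X)],\qquad X\sim\mathrm{Binomial}(z,q),
\]
which is nonnegative and decreasing in $z$. So $P$ preserves increasing concave functions, and $h$ is increasing and concave. At $z=0$, the identity $Ph-h=1-\psi_0$ reads $\mu(h(1)-h(0))=1$. This proves (a).

(b) Give every generated LLE an independent lifetime $T$ with $\Prob(T\ge j)=q^j$, and call it alive at ages $0,\dots,T$. A free link with buffer $b$ admits a new LLE if fewer than $b$ admitted LLEs are alive. Work in stationarity, and let $p_j=\prod_{i<j}(1-\mu q^i)$. The youngest LLE alive in slot $t$, admitted or not, has age $j$ with probability $\mu q^jp_j$. So some LLE is alive with probability
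\[
\theta^\infty=\sum_j\mu q^jp_j=\frac\mu d\,\E p_T\ \ge\ \theta .
\]
If the link is nevertheless empty, then that youngest LLE was refused, and the $b$ LLEs stored at the time have since died. Hence
\[
\theta^\infty-\theta^b\le\frac\mu d\,\E\big[p_T(1-q^T)^b\big]\le\theta^\infty\,\E(1-q^T)^b\le\frac{\theta^\infty}{b+1}.
\]
The second inequality holds because $p_j$ decreases and $(1-q^j)^b$ increases in $j$. For the third, $\E(1-q^T)^b$ is the probability that $T$ strictly exceeds $b$ independent copies of itself.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Charge each attempt to a youngest LLE among those that it uses on $A$. No LLE is charged twice. If the charged LLE was generated before slot $s$, then so were all the LLEs that the attempt uses on $A$. There are at most $B$ such attempts. If it was generated on link $l$ in a slot $j\ge s$, then the other LLEs were present in slot $j$, so $a_l(j)\prod_{l'\in A\setminus\{l\}}I_{l'}(j)=1$. This proves the first claim. The second follows by taking long-run averages.
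\end{proof}

\section{Proof of Theorem~\ref{thm:three}(ii) and (iii)}\label{app:variants}

Fix $\epsilon\le1/10$ with $4\epsilon<\alpha$, and use the construction of Section~\ref{sec:gadgets}. In each case we verify \eqref{eq:goal}.

\medskip\noindent\textit{Bernoulli traffic.}
Each gadget has one blocker, with success probability $\gamma$ and Bernoulli arrivals of rate $\epsilon\gamma$. Here $1/\gamma$ is an integer and $\gamma\le\theta^2$. As in part (i), $\bm\lambda\in\alpha\,\mathcal C^\circ$. We choose a constant $T_0$, then $m$, then $\theta$.

The free links $u$ and $v$ are reversible. Looking backwards from slot $t+1$, each is redrawn after a geometric time of mean $1/\delta$. So the past of $J$ under $\Prob_t^*$ can be coupled with an unconditioned copy $\tilde J$, independently of the request arrivals, so that they differ in at most $T$ slots, where $\E T\le2/\delta$. Choose $T_0$, depending only on $\epsilon$, with $\Prob(T>T_0)\le\epsilon/16$. By Lemma~\ref{lem:armed}(b),
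\begin{equation}\label{eq:bern}
Q_{c_i}(t)-Q_{e_i}(t)\le1+T+\Lambda_t(\tilde J+a_{c_i}-a_{e_i}),
\end{equation}
and likewise for $f_i$.

For $t>1/\gamma$, the queue $Q_{c_i}(t)$ is at least the number of arrivals minus the number of successful coins in the last $1/\gamma$ slots. These differences are independent across gadgets and independent of $J$. As $\gamma\to0$, each converges in law to a difference of independent Poisson variables with means $\epsilon$ and $1$. So for small $\gamma$, each is at least $2T_0+3$ with probability at least some $p>0$ that depends only on $\epsilon$. Choose $m$ with $(1-p)^m\le\epsilon/16$.

It remains to bound the last term of \eqref{eq:bern}. Let $\lambda=\epsilon\delta\theta/m$ be the arrival rate of $e_i$. Apply \eqref{eq:maximal} to its interarrival times, counted backwards from $t$. With probability at least $1-\sqrt\theta$, for every $n$ the last $n$ slots contain more than $\sqrt\theta\lambda n-1$ arrivals of $e_i$. On this event the last term of \eqref{eq:bern}, which is an integer, can be positive only if $\Lambda_t(\tilde J+a_{c_i}-\sqrt\theta\lambda)>0$. By \eqref{eq:maximal} again, it is positive with probability at most
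\[
\sqrt\theta+\frac{2\theta^2}{\sqrt\theta\lambda}=\sqrt\theta\Big(1+\frac{2m}{\epsilon\delta}\Big).
\]
For small $\theta$, all $2m$ such terms vanish with probability at least $1-\epsilon/16$. So with $\Prob_t^*$-probability at least $1-3\epsilon/16$, some gadget has
\[
Q_{e_i}+Q_{f_i}-Q_{c_i}\ge Q_{c_i}-2(1+T_0)\ge1 .
\]
This proves (ii).

\medskip\noindent\textit{Measurements that never fail.}
Take $m\ge8\epsilon^{-2}\ln(8/\epsilon)$ and $\theta=\epsilon\delta/(4m)$, so that $e_i$ and $f_i$ again have arrival rate $4\theta^2$. Give each gadget blockers $c_0,\dots,c_n$ with success probability one, where $\epsilon/n\le2\theta^2$. Type $c_0$ receives a batch of $M$ requests with probability $\epsilon/M$ per slot. Each other blocker has Bernoulli arrivals of rate $\epsilon/n$. In the capacity argument of part (i), replace the second policy by two: one attempts $c_0$ in every slot, and the other attempts a uniformly chosen $c_j$ with $j\ge1$. Averaging the four policies gives $\bm\lambda\in\alpha\,\mathcal C^\circ$.

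Call a quantity \emph{tight} if it is bounded above by a finite random variable whose law depends on neither $M$ nor $t$. Fix gadget $i$, and put $C'=\max_{j\ge1}Q_{c_j}$. By Lemma~\ref{lem:armed}(b), $C'-Q_{e_i}$ and $C'-Q_{f_i}$ are tight.

Let $D=Q_{c_0}-C'$ and $J'=(1-I_u)(1-I_v)$. When $D>0$, MaxWeight attempts no $c_j$ with $j\ge1$, and it attempts $c_0$ if $J'=1$. Hence $D(t+1)\le\max\{D(t),2\}+a_{c_0}(t)-J'(t)$. With $\zeta=1-3\theta$, this gives
\[
D(t)\le2+\Lambda_t(a_{c_0}-\zeta)+\Lambda_t(\zeta-J').
\]
The last term is tight, because $\E J'>\zeta$.

Let $t>2M$. Call the gadget \emph{ready} if the last batch of $c_0$ before slot $t$ arrived in a slot $s$ with
\[
(1+\epsilon/4)M\le t-s\le(1+\epsilon/2)M\qquad\text{and}\qquad\Lambda_s(a_{c_0}-\zeta)=0 .
\]
Summing over $s$ and using \eqref{eq:maximal}, this has probability at least
\[
\Big(\frac{\epsilon M}4-1\Big)\frac\epsilon M\Big(1-\frac\epsilon\zeta\Big)(1-2\epsilon)\ \ge\ \frac{\epsilon^2}8
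\]
for large $M$. Readiness is independent across gadgets and independent of $J$. So some gadget is ready with $\Prob_t^*$-probability at least $1-\epsilon/8$.

A ready gadget has $\Lambda_t(a_{c_0}-\zeta)=0$, because $\zeta(1+\epsilon/4)\ge1$. On this event, $C_i-Q_{e_i}$ and $C_i-Q_{f_i}$ are therefore tight. The blockers serve at most one request per slot in total. By the law of large numbers, with probability tending to one as $M\to\infty$, their total backlog in slot $t$ is at least
\[
M-(1-\epsilon)(t-s)-o(M)\ \ge\ \epsilon M/2-o(M).
\]
Then $C_i(t)\ge\epsilon M/(3(n+1))$. So the probability that some gadget is ready but not armed tends to zero, uniformly in $t$, and the same holds under $\Prob_t^*$. This gives \eqref{eq:goal} for large $M$ and proves (iii). \hfill$\blacksquare$

\end{document}
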